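# Eigenvalue Decay Determines the Optimal Compression of Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goel and Klivans showed that eigenvalue decay of the Gram matrix yields small compression schemes for agnostic kernel regression. We ask how small such a scheme can be, and answer the question for every spectrum. Let $\lambda_i$ be the eigenvalues, $B$ the squared norm bound and $\epsilon$ the excess square loss, and put

$$R=\sum_i\min\Big(1,\frac{B\lambda_i}{\epsilon}\Big),\qquad N=\sum_i\min\Big(1,\frac{B^2\lambda_i^2}{\epsilon^3}\Big).$$

The optimal number of support vectors is $\Theta(N)$. Up to logarithms, $N$ is also the optimal size of a Nyström-type scheme, and $\min(R,N)$ is the optimal size of an arbitrary randomized scheme. Under decay $i^{-p}$ the latter is $(B/\epsilon)^{1/p}$ for $p>1$, jumps to $(B/\epsilon^{3/2})^{1/p}$ for $1/2<p<1$, and is unbounded for $p<1/2$. We also show that agnostic learning at the rate $m^{-1/2}$ takes $\Theta(m^{3/4})$ Nyström landmarks, however they are selected, although $O(\sqrt m)$ random features suffice.

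## 1 Introduction

A kernel predictor trained on $m$ examples normally has to store all of them. Goel and Klivans [10] proved that much less storage is needed when the eigenvalues of the Gram matrix decay, even if the labels are arbitrary. They retain a Nyström subsample and a short string of coefficients. Because compression implies generalization, they obtain polynomial-time algorithms for learning neural networks under a purely spectral assumption.

Up to logarithms, the size of their scheme is the effective dimension of the Gram matrix at scale $\epsilon^3/B$. This leads to a natural question. *Given the eigenvalues, what is the smallest possible compression scheme?* In particular, is the effective dimension the right measure of size, and is a Nyström subsample the right thing to store?

We show that two measures compete. One is the cost of describing a predictor by random features, and the other is the cost of describing it by examples. Either can be much smaller than the other. No combination of the two methods, and no other method, improves on the better one by more than logarithmic factors.

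### 1.1 Our Contributions

Fix a sequence $\lambda_1\ge\lambda_2\ge\dots\ge0$ of upper bounds on the eigenvalues of the normalized Gram matrix. Define

$$d_1(\eta)=\sum_i\min(1,\lambda_i/\eta),\qquad d_2(\eta)=\sum_i\min(1,\lambda_i/\eta)^2,$$

so that $R=d_1(\epsilon/B)$ and $N=d_2(\epsilon^{3/2}/B)$. The quantity $d_1$ is within a factor of two of the usual effective dimension.

A *landmark scheme* is one whose hypothesis sees a test point only through its kernel values against the retained examples. The scheme of [10] is of this kind.

**Theorem 1 (Informal).** *Consider the task of matching every function of squared RKHS norm at most $B$, up to excess loss $\epsilon$ on the sample. The following hold in the worst case over kernels and samples with the given eigenvalue bounds.*

1. *The sparsest adequate kernel expansion has $\Theta(N)$ terms.*
2. *The smallest landmark scheme has size $\tilde\Theta(N)$.*
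3. *The smallest scheme of any kind, with shared randomness allowed, has size $\tilde\Theta(\min(R,N))$.*

The formal statements are Theorems 7, 10, 11 and 13. The upper bounds hold for every kernel, hide at most a factor $\log(1/\epsilon)$, and do not depend on the sample size. The lower bounds use the linear kernel. Those in parts 2 and 3 lose a factor $\log(D/\epsilon)$, where $D$ is the number of eigenvalues used.

**Corollary 2.** *Let $\epsilon$ be sufficiently small, let $CB\ge1$ and $MB\ge 1$, and let $p$ be fixed. Write $K$ for the Gram matrix. The column for support vectors below is tight up to constants, and the last column is tight up to logarithms.*

| Assumption on $K/m$ | Size in [10] | Support vectors | Optimal size |
|---|---|---|---|
| trace at most $M$ | $\tilde O(MB/\epsilon^3)$ | $MB/\epsilon^{3/2}$ | $MB/\epsilon$ |
| $\lambda_i=Ci^{-p}$, $p>1$ | $\tilde O((CB/\epsilon^3)^{1/p})$ | $(CB/\epsilon^{3/2})^{1/p}$ | $(CB/\epsilon)^{1/p}$ |
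| $\lambda_i=Ci^{-p}$, $\frac12<p<1$ | not covered | $(CB/\epsilon^{3/2})^{1/p}$ | $(CB/\epsilon^{3/2})^{1/p}$ |
| $\lambda_i=Ci^{-p}$, $0<p<\frac12$ | not covered | unbounded | unbounded |

*For $\lambda_i=Ce^{-i}$ the optimal size is $\Theta(\log(CB/\epsilon)\log(1/\epsilon))$.*

The exponent $3/2$ also governs learning from random examples.

**Corollary 3.** *Consider agnostic regression over the unit ball of a kernel bounded by $1$. The optimal excess risk from $m$ examples is of order $m^{-1/2}$ [19]. For a kernel expansion centered at examples to attain this rate in the worst case, order $m^{3/4}$ terms are necessary and sufficient. The same rate is attained with $O(\sqrt m)$ Gaussian random features.*

### 1.2 Related Work

The statistical theory of the Nyström method [1, 3, 14, 17] shows that roughly $d_1(\epsilon/B)$ landmarks suffice when the target has squared norm at most $B$. For bounded kernels this is the familiar count of $\tilde O(\sqrt m)$ landmarks [17]. Random features obey similar bounds [4, 18], and are often regarded as the less economical method [20].

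In the agnostic setting the residual of the best function in the ball can still correlate with the features. The spectral guarantee of [14] at scale $\eta$ approximates that function to within $\sqrt{\eta B}$ in root mean square, and so gives $\tilde O(d_1(\epsilon^2/B))$ landmarks. Compare [8], which treats Lipschitz losses. This is the best earlier agnostic bound on landmarks that we know. It improves on [10], but for $p>1$ it still exceeds $N$ by a power of $1/\epsilon$.

Several of our ingredients are borrowed. We select columns with the algorithm of Guruswami and Sinop [11] and sparsify by Maurey's sampling method. Treating a dominant subspace exactly and sampling the remainder is the idea behind adaptive sampling [9] and Hutch++ [13]. Our random-feature bound is a routine consequence of this idea and [12], and we include it to match our lower bound. Rank-one modifications of the identity are standard hard instances for column selection [9]. Sums of squared eigenvalues are familiar from the variance of ridge regression [3] and from high-dimensional mean testing [5].

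### 1.3 Recent Work on Compression for Regression

David, Moran and Yehudayoff [7] introduced the agnostic compression framework that we use. Attias et al. [2] gave schemes of size $O(d\log(1/\epsilon))$ for linear regression in dimension $d$, and our Lemma 9 is a version of their argument. Zhang, Yang and Wang [21] obtained size nearly linear in the fat-shattering dimension at scale $\Theta(\epsilon)$, for every bounded class. For the unit ball of a Hilbert space that dimension is of order $\epsilon^{-2}$, whereas our deterministic scheme has size $\tilde O(\epsilon^{-3/2})$. Cotter, Shalev-Shwartz and Srebro [6] determined the optimal sparsity of kernel *classifiers* in terms of the norm. None of these works gives bounds in terms of the spectrum.

## 2 Preliminaries

**Notation.** The kernel is $k(x,x')=\langle\psi(x),\psi(x')\rangle$. A sample is $S=((x_j,y_j))_{j\le m}$ with $y_j\in[-1,1]$, label vector $Y$ and Gram matrix $K$. We identify a function with its vector of values on $S$ when convenient. The map $\mathrm{clip}$ is the projection onto $[-1,1]$. For matrices, $\|\cdot\|$ is the operator norm and $\lambda_i(\cdot)$ is the $i$th largest eigenvalue. Throughout, $0<\epsilon\le1/2$ and all maps are measurable.

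### 2.1 Model and Compression Schemes

Let

$$L_S(h)=\frac1m\sum_j(h(x_j)-y_j)^2,\qquad \mathrm{opt}(S)=\min_{\|w\|^2\le B}L_S(\langle w,\psi(\cdot)\rangle).$$

The choice $w=0$ shows that $\mathrm{opt}(S)\le1$. An *expansion with $\ell$ terms* is a function $\sum_{j\in J}\beta_jk(x_j,\cdot)$ with $|J|\le\ell$.

**Definition 4 (Dominated sample).** A sample is *$\lambda$-dominated* if $\lambda_i(K/m)\le\lambda_i$ for all $i\le m$.

**Definition 5 (Compression scheme).** A scheme consists of a selection map $\kappa$ and a reconstruction map $\rho$. The map $\kappa$ sends $S$ to a *message*, which is a subsequence of $S$ together with a bit string. The map $\rho$ sends a message to a hypothesis. The two maps may share a random seed.

The pair is an *$\epsilon$-scheme of size $\ell$* if, for every $\lambda$-dominated $S$:

- the message has at most $\ell$ examples and bits in total;
- with probability at least $2/3$, $L_S(\rho(\kappa(S)))\le\mathrm{opt}(S)+\epsilon$.

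It is a *landmark scheme* if, away from the retained points $(x_j)_{j\in J}$, every reconstructed hypothesis is a function of $(k(x,x_j))_{j\in J}$. This function may depend arbitrarily on the message and the seed.

### 2.2 Matrix and Gaussian Tools

**Theorem 6.** *Let $A$ be an $m\times m$ matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$.*

1. *[11, Theorem 1.1] If $2r\le m$, one can find in deterministic polynomial time $2r$ columns of $A$ such that the projection $P$ onto their span satisfies $\|(I-P)A\|_F^2\le2\sum_{i>r}\sigma_i^2$.*
2. *[12, Theorem 10.5 and its proof] Let $r\ge2$ and $2r+1\le m$. If $P$ projects onto the span of $A\xi_1,\dots,A\xi_{2r+1}$, for independent standard Gaussian vectors $\xi_t$, then $\mathbb E\|(I-P)A\|_F^2\le2\sum_{i>r}\sigma_i^2$.*
3. *(Chevet–Gordon; [12, Proposition 10.1]) For a standard Gaussian matrix $G$ and fixed matrices $A_1,A_2$, we have $\mathbb E\|A_1GA_2\|\le\|A_1\|\|A_2\|_F+\|A_1\|_F\|A_2\|$.*
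4. *(Maurey–Pisier; [16]) For a standard Gaussian vector $g$ and a Lipschitz $C^1$ function $f$, we have $\mathbb Ee^{f(g)-\mathbb Ef(g)}\le\mathbb Ee^{2\|\nabla f(g)\|^2}$.*

## 3 Problem Overview

With arbitrary labels, a perturbation of mean square $\epsilon$ can raise the loss by order $\sqrt\epsilon$. An unbiased perturbation costs much less. If a random vector $f$ has mean $f^*$, then

$$\mathbb EL_S(f)=L_S(f^*)+\frac1m\mathbb E\|f-f^*\|^2. \tag{1}$$

Both upper bounds therefore write a good predictor as an average and sample from it, after removing the large eigenvalues by projection.

The two methods differ in what they average. Averaging random features costs a factor $B$ in the variance. Averaging columns of $K$ costs the squared size of the ridge coefficients, which is of order $(B/\epsilon)^2$ after normalization. On the other hand, a column of $K$ involves the *squared* eigenvalues. Requiring variance $\epsilon$ gives $R$ in the first case and $N$ in the second.

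For the lower bounds we place the labels along one direction of variance about $\epsilon^2/B$. This is just enough for a function in the ball to gain $\epsilon$. The rest of the spectrum supplies two layers of noise. The first prevents the retained examples from revealing the direction, and the second prevents a short bit string from describing it.

## 4 Sparsifying the Solution

### 4.1 Sparsifying with Examples

We state the result with a noise level $\sigma$. The choice $\sigma=1$ is always allowed and gives the bound $24N+1$.

**Theorem 7.** *Let $S$ be $\lambda$-dominated, and suppose $\max(\mathrm{opt}(S),\epsilon)\le\sigma^2\le1$. Put $\theta=\epsilon^{3/2}/(\sigma B)$. In deterministic polynomial time one can find an expansion $f$ with at most $24d_2(\theta)+1$ terms and $L_S(f)\le\mathrm{opt}(S)+\epsilon$.*

*Proof.* Let $\eta=\epsilon/(2B)$, $\alpha=(K+\eta mI)^{-1}Y$ and $f^*=K\alpha$. This is the ridge solution, so $L_S(f^*)\le\mathrm{opt}(S)+\epsilon/2\le3\sigma^2/2$. Since $Y-f^*=\eta m\alpha$,

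$$\|\alpha\|^2=\frac{L_S(f^*)}{\eta^2m}\le\frac{6\sigma^2B^2}{\epsilon^2m}.$$

Let $r=\#\{i:\lambda_i>\theta\}$ and $t=\sum_{i>r}\lambda_i^2/\theta^2$, so that $d_2(\theta)=r+t$. If $m\le24d_2(\theta)$ or $\alpha=0$, return $f^*$. Otherwise apply Theorem 6(1) to $K$, taking $P=0$ if $r=0$. The residual $W=(I-P)K$ satisfies $\|W\|_F^2\le2m^2\theta^2t$. If $t=0$, then $f^*$ lies in the span of the selected columns and we are done.

Draw an index $j$ with probability $\pi_j=\alpha_j^2/\|\alpha\|^2$, and set $Z=\alpha_jWe_j/\pi_j$. Then

$$\mathbb EZ=W\alpha,\qquad \mathbb E\|Z\|^2\le\|\alpha\|^2\|W\|_F^2\le12m\epsilon t.$$

Let $f$ be $Pf^*$ plus the average of $\lceil24t\rceil$ independent copies of $Z$. Its mean is $f^*$, so (1) gives $\mathbb EL_S(f)\le L_S(f^*)+\epsilon/2$.

Each $We_j$ lies in the span of column $j$ and the $2r$ selected columns. Hence $f$ has at most $2r+\lceil24t\rceil$ terms. The conditional expectation of $L_S(f)$ given any initial draws is again computed by (1). We can therefore fix the indices one at a time without increasing it. ∎

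**Remark.** The proof extends to every nonnegative convex loss $l$ with $l''\le\beta$, such as the logistic loss, with constants depending on $\beta$. The regularized solution has $\alpha_j=-l'_j/(2\eta m)$, where $(l'_j)^2\le2\beta l_j$. Identity (1) becomes an inequality with a factor $\beta/2$ on the variance.

### 4.2 Sparsifying with Random Features

A *Gaussian random feature* is a draw from the centered Gaussian process with covariance $k$. Its values on $S$ are distributed as $K^{1/2}\xi$, with $\xi$ standard Gaussian.

**Theorem 8.** *Let $S$ be $\lambda$-dominated. The least-squares fit $f$ in the span of $\lceil 6R\rceil+6$ independent Gaussian random features satisfies $\mathbb EL_S(f)\le\mathrm{opt}(S)+\epsilon$.*

*Proof.* Write the optimal function as $f^*=K^{1/2}w$ with $\|w\|^2\le B$. Let $r=\max(2,\#\{i:\lambda_i>\epsilon/B\})$, and let $P$ project onto the span of the first $2r+1$ features. By Theorem 6(2), $W=(I-P)K^{1/2}$ satisfies $\mathbb E\|W\|_F^2\le2m\epsilon R/B$. (If $2r+1>m$, then $W=0$ almost surely.)

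For a further feature $K^{1/2}\xi$, put $Z=\langle w,\xi\rangle W\xi$. Given $P$, this vector has mean $Ww$ and total variance

$$\|w\|^2\|W\|_F^2+\|Ww\|^2\le2B\|W\|_F^2.$$

Add to $Pf^*$ the average of $\lceil4R\rceil$ such vectors. The result lies in the span of the features, and by (1) its expected excess loss is at most $\epsilon$. ∎

## 5 Encoding the Coefficients

The coefficients found above may be large. Following [2], we avoid sending them and send a few rounded predictions instead.

**Lemma 9.** *Suppose $\rho$ knows functions $\phi_1,\dots,\phi_d$, and $f$ lies in their span. From at most $d$ examples and $O(d\log(1/\epsilon))$ bits, $\rho$ can compute a function $\tilde f$ in the span with $L_S(\mathrm{clip}\,\tilde f)\le L_S(f)+\epsilon$.*

*Proof.* Cut $\mathbb R$ into closed cells by a grid on $[-1,1]$ of mesh at most $\epsilon/4$ that includes both endpoints. For each $j$ choose a cell containing $f(x_j)$. The vectors $\beta$ for which $\sum_i\beta_i\phi_i(x_j)$ lies in the chosen cell for every $j$ form a nonempty polyhedron. Let $\tilde\beta$ be its point of least norm.

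By the optimality conditions and Carathéodory's theorem for cones, $\tilde\beta$ is also the least-norm solution of the constraints coming from at most $d$ examples. Send these examples and their cells. Then $\rho$ recovers $\tilde f=\sum_i\tilde\beta_i\phi_i$, and $|\mathrm{clip}\,\tilde f-\mathrm{clip}\,f|\le\epsilon/4$ on $S$. Clipping does not increase the loss, and the loss is $4$-Lipschitz on $[-1,1]$. ∎

**Theorem 10 (Upper bounds).** *For every kernel there exist:*

1. *a deterministic polynomial-time landmark $\epsilon$-scheme of size $O((N+1)\log(1/\epsilon))$;*
2. *an $\epsilon$-scheme of size $O((R+1)\log(1/\epsilon)+\log\log(1/\delta))$ with failure probability at most $\delta$, for any $\delta\le1/3$.*

*Proof.* Replacing $\epsilon$ by a constant multiple changes $R$ and $N$ by at most constant factors.

For part 1, retain and flag the examples chosen by Theorem 7 at accuracy $\epsilon/2$. Then apply Lemma 9 at accuracy $\epsilon/2$ to their kernel functions.

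For part 2, the seed consists of $\lceil6\ln(1/\delta)/\epsilon\rceil$ independent batches of features. Each batch has the size required by Theorem 8 at accuracy $\epsilon/4$. By Markov's inequality, a batch achieves loss at most $\mathrm{opt}(S)+\epsilon/2$ with probability at least

$$\frac{\epsilon/4}{\mathrm{opt}(S)+\epsilon/2}\ge\frac\epsilon6.$$

So some batch succeeds with probability at least $1-\delta$. Send its index and apply Lemma 9 at accuracy $\epsilon/2$. ∎

**Remark.** If samples consist of $m$ examples of $b$ bits each, take $\delta<2^{-mb}$ and fix one seed that works for all of them, as in Newman's argument [15]. The second scheme then becomes deterministic at a cost of $O(\log(mb))$ bits.

## 6 Explicit Lower Bounds

For the linear kernel, $K/m$ has the same nonzero eigenvalues as the second-moment matrix $\frac1m\sum_jx_jx_j^T$. We use this fact in all the constructions.

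### 6.1 The Number of Support Vectors

Theorem 7 is optimal for every spectrum and noise level.

**Theorem 11.** *Let $2\epsilon\le\sigma^2\le1$, $\lambda_1\ge4\epsilon^2/(\sigma^2B)$ and $\theta=\epsilon^{3/2}/(\sigma B)$. For every positive integer $\ell<(d_2(\theta)-1)/128$ there is a $\lambda$-dominated sample $S$ with $\mathrm{opt}(S)\le\sigma^2$ on which every expansion with $\ell$ terms has loss greater than $\mathrm{opt}(S)+\epsilon$.*

*Proof.* All labels will equal $\sigma$. Dividing labels and predictions by $\sigma$ replaces $(\epsilon,B)$ by $(\epsilon/\sigma^2,B/\sigma^2)$, so we may assume $\sigma=1$.

Choose rationals $\mu_1\ge\dots\ge\mu_D>0$ with $\mu_i\le\min(\lambda_{i+1},\theta)$ and $\|\mu\|^2>128\ell\theta^2$. Put

$$\Lambda=\mathrm{diag}(\mu),\quad u=\frac{\mu}{\|\mu\|},\quad P=I-uu^T,\quad s=\frac{2\epsilon}{\sqrt B},\quad A=P\Lambda P+s^2uu^T.$$

The sample contains the point $x_i=A^{1/2}e_i/u_i$ with the rational frequency $u_i^2$. Its second-moment matrix is $A$. We have $\lambda_1(A)\le\max(\mu_1,s^2)\le\lambda_1$, and interlacing gives $\lambda_{i+1}(A)\le\mu_i$. So the sample is $\lambda$-dominated.

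The function $\langle w,\cdot\rangle$ has loss $\|A^{1/2}w-u\|^2$. Taking $w=\sqrt Bu$ gives $\mathrm{opt}(S)\le(1-2\epsilon)^2\le1-2\epsilon$.

An expansion with $\ell$ terms has $w=A^{1/2}\beta$, where $\beta$ is supported on a set $J$ of size at most $\ell$. Put $a=u^T\beta$ and $v=P\Lambda P\beta$. The loss of the expansion is $(1-s^2a)^2+\|v\|^2$.

We bound $\|v\|$ from below with a test vector. Let $\pi=\sum_{i\in J}u_i^2$, so that $\pi\le\ell\theta^2/\|\mu\|^2\le1/2$. Define

$$\phi=\mathbf 1_J-\frac{\sum_{i\in J}u_i}{1-\pi}\,u_{J^c},$$

where $u_{J^c}$ is $u$ with the coordinates in $J$ set to zero. Then $\phi\perp u$ and $\|\phi\|^2\le\ell+\ell\pi/(1-\pi)\le2\ell$. Moreover,

$$\phi^Tv=\phi^T\Lambda(\beta-au)=a\,(\|\mu\|-\phi^T\Lambda u),\qquad \phi^T\Lambda u\le\sum_{i\in J}\mu_iu_i=\pi\|\mu\|\le\frac{\|\mu\|}2.$$

By Cauchy–Schwarz, $\|v\|^2\ge a^2\|\mu\|^2/(8\ell)$. Since $s^4=16\epsilon\theta^2$, the loss is at least

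$$1-2s^2a+\frac{a^2\|\mu\|^2}{8\ell}\ \ge\ 1-\frac{8\ell s^4}{\|\mu\|^2}\ >\ 1-\epsilon.\qquad∎$$

### 6.2 The Cost of Precision

The factor $\log(1/\epsilon)$ in Theorem 10 cannot be removed in general.

**Lemma 12.** *If $\epsilon$ is sufficiently small and $\lambda_d\ge\sqrt\epsilon/B$, then every $\epsilon$-scheme for the linear kernel on $\mathbb R^d$ has size $\Omega(d\log(1/\epsilon))$.*

*Proof.* Use the points $(d\sqrt\epsilon/B)^{1/2}e_i$, $i\le d$, with equal frequencies. Give the copies of point $i$ labels $\pm1$ with a rational mean $t_i\in[-\epsilon^{1/4},\epsilon^{1/4}]$. Sort the sample by point and label.

This sample is $\lambda$-dominated, and a function of squared norm at most $B$ takes the values $t$. So the excess loss of $h$ is $\|h-t\|^2/d$. By a volume bound there are $(c\epsilon^{-1/4})^d$ choices of $t$ at pairwise distances greater than $2\sqrt{\epsilon d}$, for an absolute constant $c>0$. Some seed succeeds on two thirds of them, and it must use distinct messages for these.

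A subsequence of a sorted sample is determined by $2d$ multiplicities. A scheme of size $\ell$ therefore has at most $\binom{\ell+2d}{\ell}2^{\ell+1}\le2^{2\ell+2d+1}$ messages. Comparing the two counts proves the lemma. ∎

## 7 A Lower Bound for Arbitrary Schemes

We now allow any reconstruction map. It may be nonlinear, read the coordinates of its input, and take unlimited time.

**Theorem 13.** *There is an absolute constant $c>0$ with the following property. Let $\epsilon\le1/100$ and $\lambda_1\ge128\epsilon^2/B$, and suppose $\lambda$ has exactly $D$ nonzero terms. Every $\epsilon$-scheme of size $\ell$ for the linear kernel on $\mathbb R^D$ satisfies*

$$\ell+1\ge\frac{c\,\min(R,N)}{\log(D/\epsilon)}.$$

*For landmark schemes, $\min(R,N)$ may be replaced by $N$.*

For an infinite sequence $\lambda$, the theorem applies to each truncation.

We argue by contradiction. Throughout this section, assume that

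$$(\ell+1)\log(D/\epsilon)<c\,\min(R,N) \tag{2}$$

for a sufficiently small $c$. For landmark schemes assume (2) with $N$ in place of $\min(R,N)$; that case will not use $R$. Note that $R,N\le D$, so $D$ is large.

### 7.1 Constructing the Hard Samples

Put $n=\lfloor D/4\rfloor$, $\theta=\epsilon^{3/2}/B$, $s=4\epsilon/\sqrt B$ and $m=\lceil(D/\epsilon)^4\rceil$. For $i\le n$ let

$$\mu_i=\frac{\min(\lambda_{4i},\theta)}{44},\qquad \nu_i=\frac{\min(\lambda_{4i},\epsilon/B)}{44}.$$

Write $\Lambda=\mathrm{diag}(\mu)$, $\Gamma=\mathrm{diag}(\nu)$ and $T=\sum_i\nu_i$. Then $\mu_i\le\nu_i$, and monotonicity of $\lambda$ gives

$$T\ge\frac{\epsilon}{44B}\cdot\frac{R-3}4,\qquad \|\mu\|^2\ge\frac{\theta^2}{44^2}\cdot\frac{N-3}4. \tag{3}$$

Draw one standard Gaussian $n\times(n+1)$ matrix $G=(g_0,G_1)$, where $g_0$ is the first column. For each example, independently draw a uniform sign $y$, standard Gaussian vectors $\xi,\zeta\in\mathbb R^n$, and a number $V$ uniform on $[1,2]$. Set

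$$z=(sy,\ \Lambda^{1/2}\xi),\qquad x=\Gamma^{1/2}\Big(\frac{Gz}{\sqrt T}+\sqrt V\zeta\Big).$$

The *latent sample* is $((z_j,y_j))_{j\le m}$, and it will defeat landmark schemes. The *masked sample* is $((x_j,y_j))_{j\le m}$, and it will defeat all schemes. We embed both in $\mathbb R^D$ by padding with zeros.

**Lemma 14.** *Each of the two samples, with probability at least $0.9$, is $\lambda$-dominated and has $\mathrm{opt}\le1-4\epsilon$.*

*Proof.* Consider the masked sample. Given $G$, the population second-moment matrix is $\Sigma=s^2uu^T+\Sigma_0$, where

$$u=\frac{\Gamma^{1/2}g_0}{\sqrt T},\qquad \Sigma_0=\frac{WW^T}{T}+\frac32\Gamma,\qquad W=\Gamma^{1/2}G_1\Lambda^{1/2}.$$

The variable $\|u\|^2$ has mean $1$ and variance at most $2\nu_1/T=O(1/R)$. So it lies in $[1/2,2]$ with probability at least $0.99$.

Delete the first $i-1$ rows and columns of $W$. By Theorem 6(3), the remaining matrix has expected norm at most $2\sqrt{\nu_iT}$. Its norm is $\nu_i$-Lipschitz in $G_1$. By Gaussian concentration, the norm exceeds $3\sqrt{\nu_iT}$ with probability at most $e^{-T/(2\nu_1)}$. By (2) and (3), with probability at least $0.99$ this happens for no $i$.

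The deleted part has rank at most $2(i-1)$, so $\lambda_{2i-1}(WW^T/T)\le9\nu_i$. Weyl's inequalities now give $\lambda_j(\Sigma_0)\le11\nu_{\lceil j/3\rceil}$. Since $4\lceil j/3\rceil\ge j+1$,

$$\lambda_{j+1}(\Sigma)\le\lambda_j(\Sigma_0)\le\frac{\lambda_{j+1}}4,\qquad \lambda_1(\Sigma)\le2s^2+\frac{\lambda_1}4\le\frac{\lambda_1}2.$$

The vector $w=\sqrt Bu/\|u\|$ has population loss

$$(1-4\epsilon\|u\|)^2+w^T\Sigma_0w\le1-4\sqrt2\,\epsilon+32\epsilon^2+\frac\epsilon4\le1-5\epsilon.$$

For the latent sample, $\Sigma=\mathrm{diag}(s^2,\mu)$. It also satisfies $\lambda_j(\Sigma)\le\lambda_j/2$, and $w=(\sqrt B,0)$ has loss $(1-4\epsilon)^2\le1-5\epsilon$.

In both cases, the fourth moment of every linear form in the input is at most a constant times its squared second moment. The empirical second-moment matrix $\hat\Sigma$ therefore satisfies

$$\mathbb E\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F^2=O(n^2/m),$$

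and the empirical loss of $w$ has variance $O(1/m)$. By Chebyshev's inequality, with probability at least $0.99$ we have $\hat\Sigma\preceq2\Sigma$ and the empirical loss of $w$ is at most $1-4\epsilon$. ∎

### 7.2 What the Retained Examples Reveal

Call a set $J\subseteq[m]$ *good* if there is $\Delta\in\mathbb R^n$ with $\|\Delta\|^2\le\epsilon/16$ such that

$$v=(s,\ -\Lambda^{1/2}\Delta)$$

is orthogonal to $z_j$ for every $j\in J$. We always take the $\Delta$ of least norm, so $v$ depends only on $(z_j)_{j\in J}$.

**Lemma 15.** *With probability at least $0.99$, every set of at most $\ell$ indices is good.*

*Proof.* The empty set is good. For a nonempty $J$, let $\Xi$ be the matrix with columns $(\xi_j)_{j\in J}$. The orthogonality conditions read $\Xi^T\Lambda\Delta=s^2(y_j)_{j\in J}$.

For a fixed unit vector $\beta$, the variable $\|\Lambda\Xi\beta\|^2$ is a sum of independent $\chi_1^2$ variables with weights $\mu_i^2$. By Bernstein's inequality and (3), it is within $\|\mu\|^2/4$ of its mean $\|\mu\|^2$, except with probability

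$$2e^{-\Omega(\|\mu\|^2/\mu_1^2)}=2e^{-\Omega(N)}.$$

Take a union bound over a $1/4$-net of size $9^\ell$ and over at most $(m+1)^\ell$ sets $J$. By (2), with probability at least $0.99$ we get $\Xi^T\Lambda^2\Xi\succeq\frac12\|\mu\|^2I$ for all $J$. Since $s^4=256\epsilon\theta^2$, the least-norm solution then satisfies

$$\|\Delta\|^2\le\frac{2s^4\ell}{\|\mu\|^2}=O(\epsilon\ell/N)\le\frac\epsilon{16}.\qquad∎$$

Fix a good set $J$ and consider a fresh example $(z,y)$. We have

$$z-yv=(0,\ \Lambda^{1/2}U),\qquad\text{where } U=\xi+y\Delta.$$

So the projection of $z$ onto $v^\perp$ is a function of $U$.

The vector $U$ says little about $y$. Let $q=\mathbb E[y\mid U]=\tanh\langle\Delta,U\rangle$. Because $\tanh$ is odd and $1$-Lipschitz,

$$\mathbb Eq^2=\mathbb E[yq]=\mathbb E\tanh(\|\Delta\|^2+\langle\Delta,\xi\rangle)\le\|\Delta\|^2.$$

Consequently, every bounded function $h$ of $U$ and independent randomness satisfies

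$$\mathbb E[2yh-h^2/4]=\mathbb E[2qh-h^2/4]\le4\,\mathbb Eq^2\le\epsilon/4. \tag{4}$$

### 7.3 What the Side Information Reveals

Fix the seed, an index set $J$ and a bit string, all in advance. Let $h$ be the hypothesis reconstructed from the corresponding message. We may clip $h$ to $[-1,1]$, since this does not increase its loss. With the expectation taken over a fresh example only, define

$$\Phi=\mathbb E[yh],\qquad H=\mathbb E[h^2],\qquad \Psi=2\Phi-H/2.$$

**Lemma 16.** *For the masked sample and any scheme, $\Pr[J\text{ is good and }\Psi>\epsilon]\le e^{-\Omega(R)}$. For the latent sample and a landmark scheme, this probability is zero.*

*Proof.* In the landmark case, $h(z)$ almost surely depends only on the numbers $\langle z,z_j\rangle$ with $j\in J$. Each such $z_j$ lies in $v^\perp$, so $h(z)$ is a function of $U$. Then (4) gives $\Psi\le\epsilon/4$.

Now consider the masked sample. Condition on $(y_j,\xi_j,\zeta_j,V_j)_{j\in J}$, and suppose $J$ is good. Put

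$$\hat v=v/\|v\|,\qquad g=G\hat v,\qquad G^\perp=G-g\hat v^T.$$

Condition also on $G^\perp$. Since $Gz_j=G^\perp z_j$ for $j\in J$, the retained examples are now fixed, and so is $h$. The vector $g$ is still standard Gaussian. A fresh example has the form

$$\Gamma^{-1/2}x=\frac{G^\perp z}{\sqrt T}+ag+\sqrt V\zeta,\qquad a=\frac{\langle z,\hat v\rangle}{\sqrt T}. \tag{5}$$

Using $\|v\|\ge s$, $\|\Lambda\Delta\|^2\le\theta^2\epsilon\le s^4$ and (3), we get

$$\mathbb Ea^2=\frac{s^4+\|\Lambda\Delta\|^2}{\|v\|^2T}\le\omega^2,\qquad\text{where }\omega^2:=\frac{2s^2}T=O(\epsilon/R).$$

We regard $\Phi$, $H$ and $\Psi$ as functions of $g$.

*The mean.* After averaging over $g$, the last two terms of (5) have the law of $\sqrt{V+a^2}\,\zeta$, given $(y,z)$. Because $V$ is uniform on an interval of length one, replacing $V+a^2$ by $V$ changes the joint law by at most $\mathbb Ea^2$ in total variation. After this replacement, $x$ is a function of $U$ and independent randomness, so (4) applies. The quantity $2yh-h^2/4$ ranges over an interval of length $4$. Hence

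$$\mathbb E_g[2\Phi-H/4]\le\epsilon/4+4\omega^2\le\epsilon/2. \tag{6}$$

*The gradients.* Let $F(x,y)$ be bounded and let $e$ be a unit vector. Differentiating the Gaussian density in (5) shows that the derivative of $\mathbb E[F\mid g]$ in direction $e$ is

$$\mathbb E\big[F\,a\langle e,\zeta\rangle/\sqrt V\ \big|\ g\big].$$

By Cauchy–Schwarz, its absolute value is at most $\omega\,\mathbb E[F^2\mid g]^{1/2}$. Taking $F=yh$ and $F=h^2$ gives

$$\|\nabla\Phi\|\le\omega\sqrt H,\qquad \|\nabla H\|\le\omega\sqrt H,\qquad \|\nabla\Psi\|\le\tfrac52\,\omega\sqrt H.$$

*Concentration.* For $0\le b\le1/(4\omega^2)$, Theorem 6(4) and Jensen's inequality give

$$\mathbb Ee^{bH}\le e^{b\mathbb EH}\,\mathbb Ee^{2b^2\omega^2H}\le e^{b\mathbb EH}\,(\mathbb Ee^{bH})^{1/2}.$$

Thus $\mathbb Ee^{bH}\le e^{2b\mathbb EH}$.

Take $t=1/(100\omega^2)$, so that $2\|\nabla(t\Psi)\|^2\le tH/8$. Apply Theorem 6(4) to $t\Psi$, then the last bound with $b=t/8$, and then (6):

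$$\mathbb Ee^{t\Psi}\le e^{t\mathbb E\Psi}\,\mathbb Ee^{tH/8}\le e^{t\,\mathbb E[2\Phi-H/4]}\le e^{t\epsilon/2}.$$

By Markov's inequality, $\Pr[\Psi>\epsilon]\le e^{-t\epsilon/2}=e^{-\Omega(R)}$. ∎

### 7.4 Ruling Out All Messages

*Proof of Theorem 13.* Keep the seed, $J$ and the bit string fixed. Let $h_j$ be the prediction on example $j$, and put $Z_j=2y_jh_j-h_j^2$. Then $L_S(h)=1-\frac1m\sum_jZ_j$.

Given $G$ and the variables of the retained examples, the $Z_j$ with $j\notin J$ are independent. They satisfy $|Z_j|\le3$, $\mathbb EZ_j=2\Phi-H$ and $\mathbb EZ_j^2\le9H$. From $e^t\le1+t+t^2$ for $|t|\le1$ we get $\mathbb Ee^{Z_j/18}\le e^{\Psi/18}$.

So if $\Psi\le\epsilon$, then $\sum_{j\notin J}Z_j\le2\epsilon m$ except with probability $e^{-\epsilon m/18}$. The indices in $J$ contribute at most $\ell<\epsilon m$. Together these bounds give $L_S(h)>1-3\epsilon$.

There are at most $(2m+2)^{\ell+1}=\exp(O((\ell+1)\log(D/\epsilon)))$ choices of $J$ and the bit string. By (2), Lemmas 15 and 16, and a union bound, with probability at least $0.9$ *every* message yields loss greater than $1-3\epsilon$. This holds for each seed.

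On the other hand, by Lemma 14 and Definition 5, the scheme attains loss at most $1-3\epsilon$ with probability at least $0.9\cdot\frac23$. This is a contradiction. ∎

## 8 Putting It Together: Decay Rates and Learning

### 8.1 Specific Rates of Decay

*Proof of Corollary 2.* Let $\lambda_i=Ci^{-p}$. Splitting the sums at the index where their terms fall below $1$ gives

$$N=\Theta((CB/\epsilon^{3/2})^{1/p})\ \text{ for }p>1/2,\qquad R=\Theta((CB/\epsilon)^{1/p})\ \text{ for }p>1.$$

For smaller $p$ the sums diverge. Theorems 7 and 11 give the numbers of support vectors, and Theorem 10 gives the upper bounds on size.

For the lower bounds on size, apply Theorem 13 to the first $D$ eigenvalues. Write $R_D$ and $N_D$ for the truncated sums.

- For $p>1$, take $D=\lfloor(CB/\epsilon)^{1/p}\rfloor$. Then $R_D=N_D=D$.
- For $1/2<p<1$, take $D=\lceil N^{1/(1-p)}\rceil$. Then $R_D\ge D^{1-p}\ge N$ and $N_D=\Theta(N)$.
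- For $p<1/2$, both sums are at least $D^{1-2p}$. Let $D\to\infty$.

If the trace is at most $M$, the sample's own spectrum has $R\le MB/\epsilon$ and $N\le MB/\epsilon^{3/2}$. The flat spectrum with $\lfloor MB/\epsilon^{3/2}\rfloor$ eigenvalues equal to $\epsilon^{3/2}/B$ attains both bounds up to constants, so Theorems 11 and 13 give the matching lower bounds.

For exponential decay, $N=O(\log(CB/\epsilon))$. Lemma 12 applies with $d=\lfloor\ln(CB/\sqrt\epsilon)\rfloor$. ∎

### 8.2 Learning with Few Landmarks

Now let the examples be drawn independently from a distribution. Write $L(w)$ for the expected square loss and $\mathrm{opt}=\min_{\|w\|^2\le B}L(w)$.

**Theorem 17.** *Suppose $k(x,x)\le M$, and let $m,\ell\ge MB$ be integers.*

1. *A polynomial-time learner, given $m$ labeled and $\ell$ unlabeled examples, outputs an expansion with $2\ell$ terms whose expected loss is at most*
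$$\mathrm{opt}+11\max\big\{(MB/m)^{1/2},\ (MB/\ell)^{2/3}\big\}.$$
2. *For some such kernel and distribution, every expansion with $\ell$ terms centered in the support has loss greater than $\mathrm{opt}+(MB/(129\ell))^{2/3}$.*

*Proof.* We use a standard leave-one-out bound [22]. If $\hat w$ minimizes $\sum_{j\le n}(y_j-\langle w,\psi(x_j)\rangle)^2+\tau\|w\|^2$, then for every $w$,

$$\mathbb EL(\hat w)\le(1+M/\tau)^2\Big(L(w)+\frac{\tau\|w\|^2}{n+1}\Big). \tag{7}$$

To see this, fit $n+1$ examples. By the Sherman–Morrison formula, omitting one example multiplies its residual by at most $1+M/\tau$. Compare the objective of the full fit with its value at $w$, and use exchangeability.

For part 1, let $\gamma\le1$ be the maximum in the statement. Compute $\hat w$ on the labeled examples with $\tau=\gamma m/B$. Then $M/\tau\le\gamma$, so (7) gives $\mathbb EL(\hat w)\le\mathrm{opt}+7\gamma$. Also $\hat w=\tau^{-1}\sum_jr_j\psi(x_j)$, where the residuals satisfy $\sum_jr_j^2\le m$.

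Let $\bar w$ be the average of $(B/\gamma)r_j\psi(x_j)$ over $\ell$ independent uniform indices $j$. Given the labeled examples, $e=\bar w-\hat w$ has mean zero and $\mathbb E\|e\|^2\le MB^2/(\gamma^2\ell)$.

Next, label the unlabeled examples by $\langle e,\psi(\cdot)\rangle$ and run ridge regression on them with $\tau=M$. The result is $Qe$, where the linear operator $Q$ depends only on the unlabeled examples. Output

$$w=\bar w-Qe=\hat w+(I-Q)e.$$

This expansion has $2\ell$ terms, and its mean given the labeled examples is $\hat w$. Applying (7) to the second regression, with comparator $e$, gives

$$\mathbb EL(w)-\mathbb EL(\hat w)=\mathbb E\langle(I-Q)e,\psi(x)\rangle^2\le\frac{4M}{\ell}\,\mathbb E\|e\|^2\le\frac{4M^2B^2}{\gamma^2\ell^2}\le4\gamma.$$

For part 2, use the construction of Theorem 11 with $\sigma=1$, $D=129\ell$, $\epsilon=(MB/D)^{2/3}$, and all $\mu_i$ equal to $\theta=M/D$. The frequencies are uniform, so $\mu$ need not be rational. Since $\epsilon\le1/16$, we have $s^2\le\theta$, and therefore $\|x_i\|^2=(D-1)\theta+s^2\le M$. Take the uniform distribution on this sample. ∎

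*Proof of Corollary 3.* The claims about expansions follow from Theorem 17 with $B=M=1$.

For random features, let $\hat w=\sum_j\alpha_j\psi(x_j)$ minimize the empirical loss over the unit ball. The usual Rademacher bound gives it expected excess risk $O(m^{-1/2})$. Given Gaussian random features $F_1,\dots,F_\ell$, output

$$f(x)=\frac1\ell\sum_{t\le\ell}\Big(\sum_j\alpha_jF_t(x_j)\Big)F_t(x).$$

At each $x$ this has mean $\langle\hat w,\psi(x)\rangle$ and variance at most $2/\ell$. So $\ell=\lceil\sqrt m\rceil$ suffices. ∎

Corollary 3 is consistent with the $\tilde O(\sqrt m)$ bound of [17]. That bound depends on the norm of the risk minimizer over the whole RKHS, which in our hard distribution is of order $1/\epsilon$.

## 9 Conclusions and Future Work

The eigenvalues of the Gram matrix determine the worst-case compressibility of agnostic kernel regression. The effective dimension at scale $\epsilon/B$ measures the cost of random features. The cost of retaining examples is a sum of squared eigenvalues at scale $\epsilon^{3/2}/B$. Up to logarithms, the best scheme pays the smaller of the two.

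Our upper bounds apply to the neural network kernels used in [10]. Our lower bounds are proved for the linear kernel, and a particular nonlinear kernel may allow smaller schemes. The logarithm in Theorem 13 leaves the boundary exponents $p=1$ and $p=1/2$ unresolved for unrestricted schemes, although Theorems 7 and 11 settle them for support vectors. Finally, we remove shared randomness from the random-feature scheme only on finite domains. We do not know whether a deterministic scheme for the unit ball of an infinite-dimensional Hilbert space can improve on the exponent $3/2$.
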